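# Minimax bias of M-estimators for Poisson regression with normal covariates and rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the bias of M-estimators for Poisson regression can be reduced by changing the transformation, the loss or the leverage weights. We assume $p$ standard normal covariates, a slope of norm at most one, an intercept in an interval of length $L\ge1$ with a fixed nonpositive upper end, and $\kappa\le1/2$ outliers per expected event. The loss may depend on the response, the linear predictor and the true Mahalanobis distance, subject to a growth condition and a monotonicity condition. In this class the minimax bias, truncated at one, has exact order $\min\{1,\kappa\sqrt p,\sqrt{\kappa L}\}$, whereas unrestricted estimators attain order $\kappa$. Over the MT-estimators of Valdora and Yohai (2014), the minimax bias is asymptotic to $\sqrt{2\kappa L}$ when $p\ge2$, $L\to\infty$ and $\kappa L\to0$.

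*Keywords:* M-estimators; Transformations; Maximum bias; Rare events

## 1. Introduction

Many robust estimators for generalized linear models (GLMs) minimize an average loss. Examples were given by Bianco and Yohai (1996), Cantoni and Ronchetti (2001) and Ghosh and Basu (2016). Valdora and Yohai (2014) observed that, after a variance stabilizing transformation of the response, a bounded loss can be used without estimating a scale. This led to the MT-estimators and their weighted versions, the WMT-estimators. They proved a lower bound for the breakdown point of MT-estimators, which becomes small when most counts are zero. Breakdown bounds for related estimators were later obtained by Valdora and Agostinelli (2023), Jana et al. (2025) and Valdora and Yohai (2026). These results do not say how much could be gained by a better loss.

In the linear model with a fraction $\varepsilon$ of outliers, bounded influence estimators have a bias of order $\varepsilon\sqrt p$ for small $\varepsilon$, while the usual high breakdown estimators based on residuals have a bias of order $\sqrt\varepsilon$. See Maronna et al. (1979), Martin et al. (1989), He and Simpson (1993) and Yohai and Zamar (1993). For count data without covariates, Maronna and Yohai (2019) minimized the gross error sensitivity. Baraud and Chen (2020) and Awasthi et al. (2022) gave error bounds under contamination for $\rho$-estimators and for trimmed likelihood in GLMs. We know of no earlier result giving the minimax bias over losses for count regression.

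Here we obtain such a result for Poisson regression with normal covariates and slope of norm at most one. Let $\lambda$ be the mean count. We show that a fixed loss, satisfying two conditions met by the usual proposals, cannot be highly robust at all orders of magnitude of $\lambda$ at once. Without weights, a contamination of order $\lambda/\log^\gamma(1/\lambda)$ can be tolerated for all small $\lambda$ if and only if $\gamma>1$. The MT-estimators originally proposed tolerate at most order $\lambda^2$, and a minimum distance estimator tolerates order $\lambda$. So these MT-estimators can be greatly improved, but a logarithmic price remains. Weights based on the true Mahalanobis distance can only exchange it for a price in the dimension.

Section 2 defines the estimators and the maximum bias. Section 3 contains the lower bound, and Section 4 the minimax rates. Section 5 gives the exact constant for MT-estimators, and Section 6 the conclusions. The proofs are in Appendix A.

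## 2. Estimators and maximum bias

### 2.1. Definitions

Let $x=(1,z)$ with $z\sim N_p(0,I)$, and let $\beta=(a,b)$. Under the distribution $H_\beta$, the response $y$ given $z$ has probability function $f(y,\beta'x)$, where $f(\cdot,\eta)$ is Poisson with mean $e^\eta$. The mean count is
$$\lambda=\lambda(\beta)=e^{a+|b|^2/2}.$$
We measure an error $\Delta=(u,d)$ in the Fisher information norm per event,
$$\|\Delta\|_\beta^2=\lambda^{-1}E\big(e^{\beta'x}(\Delta'x)^2\big)=(u+b'd)^2+|d|^2 .$$
If $|b|\le1$, this norm is within a factor 2 of the Euclidean norm $|\Delta|$.

An M-functional is defined by
$$T(H)=\arg\min_\beta R_H(\beta),\qquad R_H(\beta)=E_H\,\phi(y,|z|,\beta'x).$$
It is *unweighted* if $\phi(y,r,\eta)$ does not depend on $r$. Note that $|z|$ is the Mahalanobis distance computed with the true location and scatter. Put
$$g_y(r,\eta)=\phi(0,r,\eta)-\phi(y,r,\eta),\qquad y\ge1 .$$
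Fix $a_0\le0$. Let $\mathcal M$ be the class of M-functionals whose loss, after subtracting a function of $(y,r)$, satisfies the following assumptions.

**L1** $\phi$ is a Borel function and $|\phi(y,r,\eta)|\le K(1+y)e^{K(r+|\eta|)}$ for some $K$.

**L2** For all $r$ and all $y\ge1$, we have $g_y(r,\eta)\le g_y(r,\eta')$ whenever $\eta\le\eta'$ and $\eta\le a_0$.

L2 says that raising a small fitted mean favors a positive count over a zero. The class does not require smoothness, boundedness or Fisher consistency, and none of our constants depends on $K$.

The maximum bias is
$$B(T,\beta,\varepsilon)=\sup_G\ \sup\big\{\|\hat\beta-\beta\|_\beta:\ \hat\beta\in T((1-\varepsilon)H_\beta+\varepsilon G)\big\}.$$
For an M-functional, $G$ ranges over the distributions under which the loss is integrable at every parameter value. This is no restriction for the estimators that we construct. We put $B=\infty$ if the minimum is not attained for some $G$.

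The letters $c,C$ denote positive constants that depend at most on $a_0$, and $\asymp$ means equality up to such constants.

### 2.2. Some examples

#### 2.2.1. MT- and WMT-estimators

Write $\Psi(\mu,u)=E_\mu\rho(t(y)-u)$, where $y$ is Poisson with mean $\mu$, and let $m(\mu)=\arg\min_u\Psi(\mu,u)$. The MT loss is $\rho(t(y)-m(e^\eta))$. The WMT loss multiplies it by a bounded weight $\omega(r)\ge0$.

Let $\mathcal{MT}$ be the class of MT-functionals satisfying assumptions A1–A5 and B1–B6 of Valdora and Yohai (2014). In the Poisson model these state that:

- $t$ is strictly increasing and $A=\sup_\mu\operatorname{var}_\mu t(y)<\infty$;
- $m$ is uniquely defined and strictly increasing;
- $\rho$ is even, continuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=1$;
- on $[0,\infty)$, $\rho$ is strictly increasing while $\rho<1$, and $\rho(u)<1$ for some $u>A^{1/2}$.

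Here $g_y$ is nondecreasing while $m\le t(y)$ and nonnegative afterwards. It is nonpositive when $m\le(t(0)+t(1))/2$. Hence L2 holds if $m(e^{a_0})\le(t(0)+t(1))/2$. By Lemma 2 below, this is true for all sufficiently negative $a_0$.

#### 2.2.2. Other losses

The following losses satisfy L1 and L2 with $a_0=0$. We write $\mu=e^\eta$.

- For maximum likelihood, $g_y=y\eta$.
- For the robust quasi-likelihood of Cantoni and Ronchetti (2001), with monotone bounded $\psi$ and weight $\omega(r)$,
$$\partial g_y/\partial\eta=\omega(r)\sqrt\mu\,\big[\psi((y-\mu)/\sqrt\mu)-\psi(-\sqrt\mu)\big]\ge0 .$$
- For the density power divergence with parameter $\alpha>0$, $g_y$ is a positive multiple of $-e^{-\alpha\mu}[1-(\mu^y/y!)^\alpha]$. This is nonpositive for $\mu\le1$, increases until it reaches zero, and is nonnegative afterwards.

## 3. A lower bound for the maximum bias

The following theorem bounds the total amount of robustness that a single loss can distribute among the values of the intercept.

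**Theorem 1.** *Let $T\in\mathcal M$, let $0<\sigma=|b|\le1$, and let $J\subset(-\infty,a_0]$ be a compact interval of length $|J|>0$. There is a measurable function $\chi\ge0$ on $J$ with*
$$\int_J\chi(a)\,da\le C\Big(\sigma^2+\frac{\sigma|J|}{\sqrt p}\Big)\tag{1}$$
*such that $B(T,(a,b),\varepsilon)>\sigma/2$ for all $a\in J$ and all $\varepsilon\in(0,1)$ with $\varepsilon\ge e^a\chi(a)$. If $T$ is unweighted, the second term in (1) can be omitted.*

The idea is as follows. To detect the slope when the intercept is $a$, the functions $g_y$ must increase near $a$. A leverage point benefits from their increase over the whole range covered by its linear predictor. Hence the increase that protects the estimator at one intercept strengthens the outliers at the others. An outlier with $|z|$ of order $\sqrt p$ has an ordinary Mahalanobis distance, so weights can only limit this range to order $\sigma\sqrt p$.

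Without weights, Theorem 1 yields an exact integral test.

**Corollary 1.** *Let $h$ be positive and nondecreasing on $(-\infty,a_0]$. The following are equivalent.*

*(i) There are an unweighted $T\in\mathcal M$ and $c_0>0$ such that $B(T,(a,b),c_0e^ah(a))\le1/2$ for all $a\le a_0$ and $|b|\le1$.*

*(ii) $\int_{-\infty}^{a_0}h(a)\,da<\infty$.*

Taking $h(a)=(1+|a|)^{-\gamma}$ with $\gamma\ge0$ gives the threshold $\gamma>1$ mentioned in the Introduction.

## 4. Minimax bias

We take $\varepsilon=\kappa\lambda(\beta)$, so that $\kappa$ is the number of outliers per expected event. Define
$$\Theta_L=\{(a,b):a_0-L\le a\le a_0,\ |b|\le1\},\qquad B^*(T)=\sup_{\beta\in\Theta_L}B(T,\beta,\kappa\lambda(\beta)).$$

**Theorem 2.** *Uniformly in $p\ge1$, $L\ge1$ and $0<\kappa\le1/2$,*
$$\inf_{T\in\mathcal M}\min\{1,B^*(T)\}\asymp\min\{1,\ \kappa\sqrt p,\ \sqrt{\kappa L}\},\tag{2}$$
$$\inf_{T\in\mathcal M\text{ unweighted}}\min\{1,B^*(T)\}\asymp\min\{1,\ \sqrt{\kappa L}\},\tag{3}$$
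$$\inf_{\text{all functionals }T}\min\{1,B^*(T)\}\asymp\kappa .\tag{4}$$

Rate (4) is a benchmark obtained by standard minimum distance arguments. The new statements are (2) and (3).

To keep the bias below a small constant, the best member of $\mathcal M$ needs $\kappa$ of order at most $1/\min\{\sqrt p,L\}$. An unrestricted estimator tolerates a constant $\kappa$. For bounded $L$, (2) also shows that no combination of a bounded loss and weights in $\mathcal M$ has a better rate than the better of the two devices alone.

**Remark 1.** Theorems 1 and 2 and Corollary 1 also hold for logistic regression, with $\lambda(\beta)$ and $\|\cdot\|_\beta$ given by the same explicit formulas. In the proofs one restricts $y$ to $\{0,1\}$ and takes $\pi$ to be the logistic function. In this model L2 holds for every conditionally Fisher consistent loss. Indeed, adding the optimality inequalities at $\eta$ and $\eta'$ gives $(\pi(\eta)-\pi(\eta'))(g_1(r,\eta)-g_1(r,\eta'))\ge0$.

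## 5. The best MT-estimator

We first consider the choice made by Valdora and Yohai (2014),
$$t(y)=\sqrt y,\qquad \rho_k(u)=1-\big(1-\min\{u^2/k^2,1\}\big)^4 .$$

**Proposition 1.** *Suppose that these functions define $T\in\mathcal{MT}$. Then, whatever the value of $k$, $B(T,\beta,\varepsilon)\ge|b|$ whenever $2e^{|b|^2}\lambda^2<\varepsilon<1$.*

For example, if $|b|=1$ and $\lambda=0.01$, a contamination of 0.06% produces a bias at least as large as the slope. On $\Theta_L$ these estimators already fail when $\kappa$ is of order $e^{-L}$.

The next theorem optimizes over all transformations and all $\rho$-functions. It does not use L2.

**Theorem 3.** *If $L\to\infty$ and $\kappa L\to0$, then, uniformly in $p\ge2$,*
$$\inf_{T\in\mathcal{MT}}B^*(T)=(1+o(1))\sqrt{2\kappa L}.$$

The infimum is attained asymptotically by taking $t$ close to $\min(y,1)$ and $\rho$ proportional to
$$\rho_w(u)=\int_0^{\min(|u|,1)}s\,w(s)\,ds,\tag{5}$$
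with
$$w(s)=\frac1{s(1-s)+\tau}+\sqrt L,\qquad \tau=\frac{e^{a_0-L}}L .\tag{6}$$
This is a regularized logarithmic loss for the event $\{y>0\}$.

## 6. Conclusions

With normal covariates and a bounded slope, a suitable choice of $t$ and $\rho$ raises the number of outliers per event that an MT-estimator tolerates on $\Theta_L$ from at most order $e^{-L}$ to order $1/L$. No other unweighted loss satisfying L1 and L2 has a better order, and weights improve the minimax rate only when $\kappa p$ is small compared with $L$.

The results concern asymptotic bias. We have not studied efficiency, and the optimal transformation is not meant for large counts. The lower bound does not cover weights based on an estimated scatter matrix, or losses tuned with a preliminary estimate of the event rate. The constants in Theorems 1 and 2 have not been optimized.

## Appendix A

### A.1. Proof of Theorem 1

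In the weighted case, by subdividing $J$, it suffices to prove $\int_J\chi\le C\sigma^2$ when $|J|\le\sigma\sqrt p/5$. Write $J=[j_1,j_2]$ and $b=\sigma v$, and let $P$ be the distribution of $z$. Fix $a\in J$ and let $d$ be its distance to the nearer end of $J$.

*Step 1: reduction.* The ball $\|\hat\beta-\beta\|_\beta\le\sigma/2$ is contained in
$$N=\{(\hat a,\hat b):|\hat a-a|\le\sigma,\ |\hat b-b|\le\sigma/2\}.$$
We shall contaminate $H_\beta$ so that, for every $(\hat a,\hat b)\in N$, the objective at $(\hat a,-\hat b)$ is no larger than at $(\hat a,\hat b)$. Since $(\hat a,-\hat b)$ lies outside the ball, this gives $B>\sigma/2$. Symmetrization is a familiar device for bias and breakdown bounds (He and Simpson, 1993; Davies and Gather, 2005). Here the data will be only partly symmetrized.

Let $\nu_y$, $y\ge1$, be odd signed measures on $\mathbb R^p$. Their positive and negative parts $\nu_y^\pm$ are mirror images of each other. Put
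$$Q=\sum_{y\ge1}\big(\delta_y\otimes\nu_y^++\delta_0\otimes\nu_y^-\big).$$
The mass of $Q$ is the sum of the total variations of the $\nu_y$. If it is at most $\varepsilon$, we obtain an $\varepsilon$-contamination by completing $(1-\varepsilon)(H_\beta+Q)$ with a point mass at $(y,z)=(0,0)$. This point does not distinguish $\hat b$ from $-\hat b$.

Let $\ell_y(u)=f(y,a+\sigma u)-f(y,a-\sigma u)$. Changing $z$ into $-z$ and using $\sum_{y\ge0}\ell_y=0$, we see that the required inequality is
$$\sum_{y\ge1}\int g_y(|z|,\hat a+\hat b'z)\,\big[\ell_y(v'z)P(dz)+\nu_y(dz)\big]\le0\qquad\text{on }N.\tag{7}$$

If $Y$ is Poisson with mean $\mu=e^\eta$, then
$$y^3|\partial_\eta f(y,\eta)|\le E\big(Y^3(Y+\mu)\big)\le20\max(\mu,\mu^4).$$
Since $a\le0$, $\sigma\le1$ and $|u|e^{4|u|}\le\cosh5u$, it follows that
$$|\ell_y(u)|\le A_y\cosh5u,\qquad A_y=40\,\sigma e^ay^{-3}.\tag{8}$$

*Step 2: complete symmetrization.* The choice $\nu_y=-\ell_y(v'z)P$ makes $H_\beta+Q$ invariant under $z\mapsto-z$, so (7) holds. By (8), the mass of $Q$ is at most $C\sigma e^a$. We use this choice when $d\le4\sigma$, and put $\chi(a)=C\sigma$ there.

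*Step 3: construction for $d>4\sigma$.* Let $r_0=\sqrt p/2$ and $s_0=d/(2\sigma)$. Let $\bar g_y(r,\eta)$ be $g_y(r,\cdot)$ evaluated at the point of $J$ nearest to $\eta$. By L2 it is nondecreasing in $\eta$, with total increase
$$V_y(r)=g_y(r,j_2)-g_y(r,j_1).$$
For $s\ge0$ define
$$\Gamma_y(r,a,s)=\bar g_y(r,a+2\sigma(1+s))-\bar g_y(r,a-2\sigma(1+s)),$$
and put
$$S(a)=\sum_{y\ge1}y^{-3}E\big[I(|z|\ge r_0)\,\Gamma_y(|z|,a,|z_1|)\cosh5z_1\big].$$
Let $\Omega$ be the image under $z\mapsto|z|$ of the measure $I(|z|\ge r_0)(1+|z_1|)\cosh(5z_1)P(dz)$. Its mass is at most $C$. Put
$$V=\sum_{y\ge1}y^{-3}\int V_y\,d\Omega,$$
which is finite by L1. Since $\int_{\mathbb R}\Gamma_y(r,a,s)\,da=4\sigma(1+s)V_y(r)$, we get the key identity
$$\int_{\mathbb R}S(a)\,da=4\sigma V.\tag{9}$$
If $V=0$ then $S\equiv0$, and we interpret $S/V$ as zero.

We take $\nu_y=\nu_{y,1}+\nu_{y,2}+\nu_{y,3}$, where
$$\nu_{y,1}=-\ell_y(v'z)\,I(|z|<r_0)\,P,$$
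$$\nu_{y,2}=-A_y\frac{\sinh(10v'z)}{2\sinh4s_0}\,I(|z|\ge r_0)\,P,$$
$$\nu_{y,3}=-A_y\frac{S(a)}V\int(\delta_{rv}-\delta_{-rv})\,\Omega(dr).$$
By L1, the loss is integrable under $Q$ at every parameter value.

*Step 4: proof of (7).* Fix $(\hat a,\hat b)\in N$. The measure $\nu_{y,1}$ cancels the region $|z|<r_0$. On $|z|\ge r_0$, the density of $\ell_yP+\nu_{y,2}$ with respect to $P$ is the odd function
$$q_y(z)=\ell_y(v'z)-A_y\frac{\sinh(10v'z)}{2\sinh4s_0}.$$
Put $s=\hat b'z/|\hat b|$ and $\varrho=v'\hat b/|\hat b|$. Since $|\hat b-b|\le\sigma/2$, we have $\varrho\ge4/5$.

Let $E_*$ denote expectation given $(|z|,s)$. Conditionally on these variables, $v'z=\varrho s+\xi$ with $\xi$ symmetric. Hence, for $s>0$,
$$E_*\sinh(10v'z)=2\sinh(5\varrho s)\cosh(5\varrho s)\,E_*\cosh10\xi\ \ge\ 2\sinh(4s)\,E_*\cosh(5v'z).$$
Together with (8), this gives
$$E_*q_y\le A_y\,I(s<s_0)\,E_*\cosh(5v'z)\qquad(s>0).\tag{10}$$

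Because $q_y$ is odd, its contribution to (7) is
$$E\Big[I(|z|\ge r_0,\ s>0)\,\big\{g_y(|z|,\hat a+|\hat b|s)-g_y(|z|,\hat a-|\hat b|s)\big\}\,q_y(z)\Big].$$
The difference in braces is nonnegative by L2, since $\hat a\le a+\sigma\le a_0$. If $s<s_0$, both arguments lie within $\sigma+3\sigma s/2\le d$ of $a$. They therefore belong to $J$, and the difference is at most $\Gamma_y(|z|,a,s)$. By (10), the contribution is at most
$$A_yE\big[I(|z|\ge r_0)\,\Gamma_y(|z|,a,|s|)\cosh(5v'z)\big].$$

If $U$ and $U'$ have the same distribution and $F_1,F_2$ are nonnegative and nondecreasing, then $EF_1(U)F_2(U')\le EF_1(U)F_2(U)$. This is clear for indicators of half-lines, and follows in general by integration. We apply it conditionally on $|z|$ to $|s|$ and $|v'z|$, both of which are distributed as $|z_1|$. Summing over $y$, the total contribution of the $q_y$ is at most $40\sigma e^aS(a)$.

It remains to consider $\nu_{y,3}$. As $|J|\ge2d>8\sigma$, for $r\ge r_0$ we have
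$$r\,v'\hat b\ge\sigma\sqrt p/4\ge5|J|/4\ge|J|+\sigma .$$
Therefore $\hat a+rv'\hat b\ge j_2$ and $\hat a-rv'\hat b\le j_1$. By L2,
$$g_y(r,\hat a+rv'\hat b)-g_y(r,\hat a-rv'\hat b)\ge V_y(r).$$
So the $\nu_{y,3}$ contribute at most $-40\sigma e^aS(a)$, and (7) follows.

*Step 5: the mass of $Q$.* Chebyshev's inequality gives $P(|z|<r_0)\le4/p$. By (8) and the Cauchy–Schwarz inequality, $\nu_{y,1}$ has total variation at most $CA_y/\sqrt p$. Hence the mass of $Q$ is at most $e^a\chi(a)$, where
$$\chi(a)=C\sigma\Big(\frac1{\sqrt p}+\frac1{\sinh(2d/\sigma)}+\frac{S(a)}V\Big)\qquad(d>4\sigma).$$
The set $\{d\le4\sigma\}$ has length at most $8\sigma$. Using (9) and $|J|\le\sigma\sqrt p/5$, we obtain $\int_J\chi\le C\sigma^2$.

If $T$ is unweighted, take $r_0=0$, so that $\nu_{y,1}=0$. In $\nu_{y,3}$, replace the points $\pm rv$ by $\pm2\sigma^{-1}(|J|+\sigma)v$. Since $g_y$ does not depend on $r$, the argument applies for any length of $J$, and the term $1/\sqrt p$ disappears. ∎

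### A.2. Proofs of Theorem 2 and Corollary 1

Throughout this subsection $a\le a_0$ and $|b|\le1$. Write
$$\Delta=\hat\beta-\beta,\qquad \eta=\beta'x,\qquad X=\Delta'x,\qquad D(\beta,\hat\beta)=R_{H_\beta}(\hat\beta)-R_{H_\beta}(\beta).$$
Let $\pi(\eta)=1-f(0,\eta)$.

Call $\hat\beta$ *competitive* if its objective at the contaminated distribution does not exceed that of $\beta$. The objectives below are continuous. Hence, when the competitive values form a bounded set, the minimum is attained, and every minimizer is competitive. If the loss takes values in $[0,M]$, competitive values satisfy
$$(1-\varepsilon)D(\beta,\hat\beta)\le\varepsilon M,\tag{11}$$
as in Martin et al. (1989) and Valdora and Yohai (2014).

The variable $X$ is normal with $EX^2=|\Delta|^2$ and $EX^4\le3|\Delta|^4$. The Paley–Zygmund inequality gives $P(|X|\ge|\Delta|/2)\ge3/16$. Hence the event
$$\mathcal E=\{|X|\ge|\Delta|/2,\ |b'z|\le2,\ |z|\le4\sqrt p\}$$
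has probability at least $3/16-0.05-1/16>0.07$. On $\mathcal E$, the segment from $\eta$ to $\eta+X$ starts with a piece of length $\min(1,|\Delta|)/2$ contained in $[a-3,a+3]$. On this last interval $\pi'\asymp\lambda$.

The next lemma uses the integral representation of proper scoring rules (Schervish, 1989).

**Lemma 1.** *Let $w$ be positive and integrable on $(0,1)$, with $w(s)=w(1-s)$. Take $t(y)=\min(y,1)$ and $\rho=\rho_w$ as in (5), and put $W(s)=w(\pi(s))\pi'(s)$. Then $m(e^\eta)=\pi(\eta)$. The MT loss satisfies L1 and L2 and takes values in $[0,M]$, where $M=\int_0^{1/2}w$. Moreover,*
$$D(\beta,\hat\beta)=E\int_\eta^{\eta+X}(\pi(s)-\pi(\eta))W(s)\,ds\ \ge\ c\lambda\min(1,|\Delta|^2)\inf_{|s-a|\le3}W(s).\tag{12}$$

**Proof.** On $[0,1]$, the function $\Psi(e^\eta,\cdot)$ is absolutely continuous with derivative $(u-\pi(\eta))w(u)$. Outside $[0,1]$ it is no smaller than at the nearest end point. This gives $m$ and the equality in (12). The inner integral is nonnegative, and restricting the expectation to $\mathcal E$ gives the inequality. Finally, $\rho_w(1)=M$ by the symmetry of $w$, and $g_y=\rho_w(\pi)-\rho_w(1-\pi)$ is increasing in $\eta$. ∎

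**Proof of Theorem 2.** Note that $\varepsilon=\kappa\lambda\le e^{1/2}/2<1$. The upper bounds need proof only when the stated rate is smaller than a constant.

*Lower bounds.* Apply Theorem 1 with $J=[a_0-L,a_0]$. For some $a\in J$,
$$\chi(a)\le C(\sigma^2/L+\sigma/\sqrt p).$$
This is at most $\kappa$ if $\sigma=c\min\{1,\kappa\sqrt p,\sqrt{\kappa L}\}$ with $c$ small. As $\lambda\ge e^a$, we get $B^*(T)>\sigma/2$. The unweighted case is the same without the second term.

For (4), take $\sigma=c\kappa$. Step 2 of Section A.1 produces a distribution that is a $\kappa\lambda$-contamination of both $H_{(a,b)}$ and $H_{(a,-b)}$. Any estimate is at distance at least $\sigma$ from one of these two parameters.

*The rate $\sqrt{\kappa L}$.* Use Lemma 1 with $w$ as in (6). Since $s(1-s)+\tau\ge(s+\tau)(1-s)$,
$$M\le\log(2+1/\tau)+\sqrt L/2\le L+C\sqrt L.\tag{13}$$
Also,
$$W(s)\ge\pi'(s)\big[(\pi(s)+\tau)^{-1}+\sqrt L\big],$$
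and $\tau\le e^a/L$ on $\Theta_L$. Thus $W\ge c(1+\lambda\sqrt L)$ on $[a-3,a+3]$. By (11) and (12), competitive values satisfy
$$\min(1,|\Delta|^2)\le\frac{C\kappa L}{1+\lambda\sqrt L}.\tag{14}$$

*The rate $\kappa\sqrt p$.* Take
$$\phi(y,r,\eta)=I(r\le4\sqrt p)\,I(y\le1)\,[\log(1+e^\eta)-y\eta],$$
which satisfies L1 and L2. Given $z$ and $y\le1$, the response is Bernoulli with logit $\eta$. With $\Lambda$ the logistic function,
$$D=E\Big[I(|z|\le4\sqrt p)\,P(y\le1\mid z)\int_\eta^{\eta+X}(\Lambda(s)-\Lambda(\eta))\,ds\Big].$$
Restricting to $\mathcal E$ gives $D\ge c\lambda\min(1,|\Delta|^2)$. By convexity in $\hat\beta$, it follows that $D\ge c\lambda\min(|\Delta|,|\Delta|^2)$.

The loss is Lipschitz in $\beta$ with constant $5\sqrt p$. So competitive values satisfy $(1-\varepsilon)D\le5\varepsilon\sqrt p\,|\Delta|$, and therefore $\min(1,|\Delta|)\le C\kappa\sqrt p$.

*The rate $\kappa$.* Following Yatracos (1985) and Donoho and Liu (1988), let $T(H)$ minimize
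$$\sup_{\mathcal U}\big|E_H\big[(I(y>0)-\pi(\hat\beta'x))\,I(z\in\mathcal U)\big]\big|,$$
where $\mathcal U$ ranges over the open half-spaces and $\mathbb R^p$. At a contaminated distribution this objective is at most $\varepsilon$ for $\hat\beta=\beta$. Using the sets $\{X>0\}$ and $\{X<0\}$, we see that in general it is at least
$$\tfrac12(1-\varepsilon)E|\pi(\eta+X)-\pi(\eta)|-\varepsilon\ \ge\ c\lambda\min(1,|\Delta|)-\varepsilon .$$
Hence competitive values satisfy $\min(1,|\Delta|)\le C\kappa$. ∎

**Proof of Corollary 1.** Assume (i) and apply Theorem 1 with $\sigma=1$. Then $c_0h<\chi$ on $J$, so $c_0\int_Jh\le C$ for every $J$. This gives (ii).

Assume (ii). Define $w$ on $(0,1/2]$ by requiring $W(s)=h(\min(s+3,a_0))$ when $\pi(s)\le1/2$, and extend it by symmetry. Then $M<\infty$, and $w$ is bounded away from zero on compact subsets of $(0,1)$. Consequently,
$$\inf_{|s-a|\le3}W(s)\ge c_1h(a)\qquad(a\le a_0)$$
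for some $c_1>0$ depending on $h$. If $c_0$ is small enough, (11) and (12) give $|\Delta|\le1/4$ for all competitive values. This proves (i). ∎

### A.3. Proofs of Proposition 1 and Theorem 3

For $T\in\mathcal{MT}$ put $t_\infty=\sup_yt(y)$. In the lower bounds we normalize the loss as
$$\phi(y,\eta)=\frac{\rho(t(y)-m(e^\eta))}{\rho(t_\infty-t(0))}.$$

**Lemma 2.** *We have $0\le\phi\le1$, and each $\phi(y,\cdot)$ has total variation at most 2. The function $\phi(0,\cdot)$ is nondecreasing, satisfies $\phi(0,\eta)\le2e^\eta$, and tends to 1 as $\eta\to\infty$. Moreover, $m(\mu)\to t(0)$ as $\mu\to0$.*

**Proof.** By uniqueness of the minimizer, $m(\mu)\in[t(0),t_\infty]$. The range, variation and monotonicity statements follow from this and the monotonicity of $m$.

The inequality $\Psi(\mu,m(\mu))\le\Psi(\mu,t(0))$ gives $e^{-\mu}\phi(0,\log\mu)\le1-e^{-\mu}$. Hence $\phi(0,\log\mu)\le\min(1,e^\mu-1)\le2\mu$, and $m(\mu)\to t(0)$ as $\mu\to0$.

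It remains to show that $m(\mu)\to t_\infty$ as $\mu\to\infty$. If $t_\infty<\infty$, this follows from $\Psi(\mu,m(\mu))\le\Psi(\mu,t_\infty)\to0$. If $t_\infty=\infty$ and $m$ were bounded, then $\Psi(\mu,m(\mu))\to1$. This contradicts Lemma 2 of Valdora and Yohai (2014), which states that $\sup_\mu\Psi(\mu,m(\mu))<1$ under the present assumptions. ∎

The next lemma adapts the leverage point argument of Martin et al. (1989).

**Lemma 3.** *Let $\beta_1=(a_1,b_1)$, and suppose that a unit vector $v$ satisfies $v'b>\delta>0>v'b_1$. If $\varepsilon>D(\beta,\beta_1)$, then $B(T,\beta,\varepsilon)>\delta$.*

**Proof.** Place the outliers at $(y,z)=(0,rv)$ and let $r\to\infty$. By Lemma 2, their loss tends to 0 at $\beta_1$. It tends to 1 uniformly on the ball $\|\hat\beta-\beta\|_\beta\le\delta$, because there $v'\hat b\ge v'b-\delta>0$. By the definition of $m$, $D(\beta,\hat\beta)\ge0$ for all $\hat\beta$. Thus, for large $r$, the objective at $\beta_1$ is smaller than at every point of the ball. ∎

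**Proof of Proposition 1.** We may assume $b\ne0$. Put $\xi=\min(m(\mu)/k,1)$. We have $\rho_k(m(\mu))\ge\xi^2$, and $\rho_k$ is Lipschitz with constant $2/k$. Therefore
$$\Psi(\mu,0)-\Psi(\mu,m(\mu))\le2(1-e^{-\mu})\xi-e^{-\mu}\xi^2\le e^\mu(1-e^{-\mu})^2 .$$
The left side is also at most 1, so it is at most $2\mu^2$ for all $\mu$.

Take $\beta_1=(a_1,-b)$ and let $a_1\to-\infty$. By Lemma 2 and dominated convergence,
$$\lim D(\beta,\beta_1)\le2Ee^{2\beta'x}=2e^{|b|^2}\lambda^2 .$$
Now apply Lemma 3 with $v=b/|b|$ and any $\delta<|b|$. ∎

**Proof of Theorem 3.** *Lower bound.* Let $b$ and $b_1$ be unit vectors forming an angle $\vartheta<\pi/2$. Write
$$Z=b'z,\qquad Z'=b_1'z,\qquad U=\max(|Z|,|Z'|),\qquad D(a)=D((a,b),(a,b_1)).$$
Define
$$f_y^*=f(y,a+Z')-f(y,a+Z),\qquad \phi_y^*=\phi(y,a+Z')-\phi(y,a+Z).$$
Since $(Z,Z')$ is exchangeable,
$$2D(a)=-\sum_{y\ge0}E(f_y^*\phi_y^*).\tag{15}$$

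Let $J=[a_0-L,a_*]$ with $a_*=a_0-\sqrt L$. With $\mu=e^\eta$, we have
$$|\partial_\eta f(0,\eta)|\le\mu,\qquad|\partial_\eta f(1,\eta)-\mu|\le2\mu^2,\qquad y^2|\partial_\eta f(y,\eta)|\le4\mu^2+4\mu^3\quad(y\ge2).$$
The last bound follows from $y^2|\partial_\eta f|\le2E[Y(Y-1)(Y+\mu)]$. Thus, for $a\in J$,
$$e^{-a}|f_0^*|\le e^U|Z'-Z|,$$
$$|e^{-a}f_1^*-(e^{Z'}-e^Z)|\le2e^{a_*+2U}|Z'-Z|,$$
$$e^{-a}|f_y^*|\le8y^{-2}e^{a_*+3U}|Z'-Z|\qquad(y\ge2).$$

For any $y$,
$$\int_J\phi_y^*\,da=\int_Z^{Z'}[\phi(y,a_*+s)-\phi(y,a_0-L+s)]\,ds .$$
From this identity and Lemma 2 we obtain
$$\Big|\int_J\phi_1^*\,da\Big|\le|Z'-Z|,\qquad\int_J|\phi_0^*|\,da\le2e^{a_*+U}|Z'-Z|.$$
The bound on the total variation also gives $\int_J|\phi_y^*|\,da\le2|Z'-Z|$ for all $y$. Substituting in (15),
$$2\int_Je^{-a}D(a)\,da\le E\big[(e^{Z'}-e^Z)(Z'-Z)\big]+Ce^{a_*}E\big[(Z'-Z)^2e^{3U}\big].$$
The first expectation equals $2e^{1/2}(1-\cos\vartheta)$. The second is at most $C(1-\cos\vartheta)$, by the Cauchy–Schwarz inequality. As $\lambda=e^{a+1/2}$, there is $a\in J$ with
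$$\frac{D(a)}\lambda\le\frac{\vartheta^2}2\cdot\frac{1+Ce^{a_*}}{L-\sqrt L}.$$

Fix $\zeta\in(0,1)$ and take $\vartheta=(1-\zeta)\sqrt{2\kappa L}$. Then $D(a)<\kappa\lambda$ for all $L$ beyond a value that does not depend on $T$ or $p$. For every $\delta<\sin\vartheta$ there is a unit vector $v$ with $v'b>\delta$ and $v'b_1<0$. Lemma 3 gives $B^*(T)\ge\sin\vartheta$. Since $\vartheta\to0$ and $\zeta$ is arbitrary, the lower bound follows.

*Upper bound.* Let $D$ and $M$ correspond to the loss of Lemma 1 with $w$ as in (6). We first bound every $\hat\beta$ that satisfies
$$(1-\varepsilon)D(\beta,\hat\beta)\le\varepsilon(M+1),\qquad\varepsilon=\kappa\lambda .\tag{16}$$
Inequality (14) holds for these values too, so $|\Delta|\to0$ uniformly. If $\lambda\ge L^{-1/4}$, it gives $\|\Delta\|_\beta^2=o(\kappa L)$.

Suppose that $\lambda<L^{-1/4}$. Fix $n$ and consider the event $\{|b'z|\le n,\ |X|\le n|\Delta|\}$. On this event, uniformly for $s$ between $\eta$ and $\eta+X$, we have
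$$e^s\to0,\qquad \tau/e^s\to0,\qquad s-\eta\to0 .$$
Hence $\pi'(s)=(1+o(1))e^\eta$ and $W(s)\ge1-o(1)$. The inner integral in (12) is then at least $(1-o(1))e^\eta X^2/2$.

The complementary event has probability at most $2/n^2$. By the Cauchy–Schwarz inequality, it contributes at most $C\lambda|\Delta|^2/n$ to $E(e^\eta X^2)=\lambda\|\Delta\|_\beta^2$. Since $n$ is arbitrary,
$$D\ge(1-o(1))\lambda\|\Delta\|_\beta^2/2 .$$
By (13) and (16), we conclude that $\|\Delta\|_\beta^2\le(2+o(1))\kappa L$, uniformly on $\Theta_L$ and in $p$.

Finally we make $t$ strictly increasing. For $0<\zeta<1$, put $t_\zeta(0)=0$ and $t_\zeta(y)=1-\zeta/y$ for $y\ge1$. The function $sw(s)$ is strictly increasing on $[0,1]$, so $\rho_w$ is strictly convex on $[-1,1]$. The minimizer $m_\zeta(\mu)$ is therefore the unique root in $(0,1)$ of
$$E_\mu\rho_w'(t_\zeta(y)-u)=0 .$$
It is continuous and strictly increasing in $\mu$, because the Poisson family is stochastically increasing. Also $A\le1/4$. Thus $t_\zeta$ and $\rho_w/M$ define a member of $\mathcal{MT}$.

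As $\zeta\to0$, the corresponding functions $\Psi$ converge uniformly to that of Lemma 1. Since $w\ge1$, the latter exceeds its minimum by at least $(u-\pi(\eta))^2/2$ on $[0,1]$. Hence $m_\zeta(e^\eta)\to\pi(\eta)$ uniformly, and the losses converge uniformly as well.

Choose $\zeta$ so that the two unnormalized losses differ by at most $\kappa e^{a_0-L}/2$. This is at most $\varepsilon/2$ throughout $\Theta_L$. Every value that is competitive for the new loss then satisfies (16), which completes the proof. ∎

## References

Awasthi, P., Das, A., Kong, W., Sen, R., 2022. Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.

Baraud, Y., Chen, J., 2020. Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Bianco, A., Yohai, V.J., 1996. Robust estimation in the logistic regression model. In: Rieder, H. (Ed.), Robust Statistics, Data Analysis and Computer Intensive Methods. Lecture Notes in Statistics, vol. 109. Springer, New York.

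Cantoni, E., Ronchetti, E., 2001. Robust inference for generalized linear models. Journal of the American Statistical Association 96, 1022–1030.

Davies, P.L., Gather, U., 2005. Breakdown and groups. Annals of Statistics 33, 977–1035.

Donoho, D.L., Liu, R.C., 1988. The "automatic" robustness of minimum distance functionals. Annals of Statistics 16, 552–586.

Ghosh, A., Basu, A., 2016. Robust estimation in generalized linear models: the density power divergence approach. Test 25, 269–290.

He, X., Simpson, D.G., 1993. Lower bounds for contamination bias: globally minimax versus locally linear estimation. Annals of Statistics 21, 314–337.

Jana, S., Roy, S., Basu, A., Ghosh, A., 2025. Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.

Maronna, R.A., Bustos, O., Yohai, V.J., 1979. Bias and efficiency robustness of general M-estimators for regression with random carriers. In: Gasser, T., Rosenblatt, M. (Eds.), Smoothing Techniques for Curve Estimation. Lecture Notes in Mathematics, vol. 757. Springer, New York.

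Maronna, R.A., Yohai, V.J., 2019. Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.

Martin, R.D., Yohai, V.J., Zamar, R.H., 1989. Min-max bias robust regression. Annals of Statistics 17, 1608–1630.

Schervish, M.J., 1989. A general method for comparing probability assessors. Annals of Statistics 17, 1856–1879.

Valdora, M., Agostinelli, C., 2023. Robust penalized estimators for high-dimensional generalized linear models. arXiv:2312.04661.

Valdora, M., Yohai, V.J., 2014. Robust estimators for generalized linear models. Journal of Statistical Planning and Inference 146, 31–48.

Valdora, M., Yohai, V.J., 2026. Robust estimation in generalized linear models based on the normal quantiles of the probability integral transformation. arXiv:2608.29385.

Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13, 768–774.

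Yohai, V.J., Zamar, R.H., 1993. A minimax-bias property of the least α-quantile estimates. Annals of Statistics 21, 1824–1842.
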